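# A Perceptron Proof that Good Kernels Are Good Similarity Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Balcan, Blum and Srebro (2008) showed that every large-margin kernel is a good similarity function, with a weighting of the examples that is bounded both pointwise and in expectation. Their proof applies strong duality to a weighted SVM on a finite distribution, and appeals to an infinite-dimensional variational problem for the general case. We give a short elementary proof with exactly the same parameters. It runs the Perceptron on the distribution itself and scales the predictor down whenever it becomes too long. The Perceptron's usual distance argument bounds the loss, and one inner product bounds the expected weight. The proof uses no duality or compactness, treats all distributions at once, and avoids an incorrect inequality in the original argument. For completeness, we also give brief proofs, by known methods, of the learning and separation theorems of the same paper.

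## 1 Introduction

A kernel can be read in two ways: as an inner product in a feature space, or as a measure of similarity between examples. Under the first reading, it suits a learning problem if the classes are separated by a large margin. Under the second, it suits the problem if a typical example is more similar, on a weighted average, to examples of its own label than to the others. Balcan and Blum (2006) built a theory of learning on the second reading. For such a theory to include kernel methods, the first kind of goodness must imply the second.

Srebro (2007) proved a tight implication when the weights are only required to be bounded. Balcan, Blum and Srebro (2008), henceforth BBS, showed that their expectation can be controlled as well. This is the source of their improved guarantees for kernels, because the pointwise bound then enters the labeled sample complexity only through a logarithm.

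In this work we give a simpler proof of this kernel-to-similarity theorem (BBS, Theorems 20 and 21). The only earlier proof we know is the original one. It restricts to a finite distribution, forms a regularized SVM and its dual, and reads the weights off the dual optimum. It uses strong duality both to represent the predictor and to bound the total weight. Other distributions are left to a variational argument of Srebro (2007).

Our proof does not need an optimum of any kind. It rests on two observations.

First, *any* bounded nonnegative weighting whose predictor has small norm also has small expectation. This follows by taking the inner product of that predictor with the good separator.

Second, the Perceptron produces bounded nonnegative weights, and we can keep its norm small by scaling all the weights down. Scaling never moves it away from the good separator.

BBS have two other main results: good similarity functions suffice for learning, and they are more expressive than kernels. We include short proofs of both at full strength. Our claim of a new and simpler proof concerns the kernel-to-similarity theorem only.

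**Structure of this paper:** Section 2 fixes the definitions. Section 3 contains the main proof, its consequences, and a comparison with earlier arguments. Sections 4 and 5 treat learning and separation, and are not used in Section 3.

## 2 Background and Notation

A learning problem $P$ consists of a distribution over a space $X$ and a labeling $\ell:X\to\{-1,1\}$. For $g:X\to\mathbb R$ and $\gamma>0$, the *margin error* and the *hinge loss* of $g$ at margin $\gamma$ are, respectively,

$$\Pr[\ell(x)g(x)<\gamma]\qquad\text{and}\qquad \mathbf E\big[[1-\ell(x)g(x)/\gamma]_+\big],$$

where $[s]_+=\max(s,0)$.

A *similarity function* is a map $K:X\times X\to[-1,1]$. It is a *kernel* if $K(x,x')=\langle\phi(x),\phi(x')\rangle$ for a map $\phi$ into the unit ball of a Hilbert space. All real functions below are assumed measurable. The expectation of a bounded random vector $y$ is defined by $\langle\beta,\mathbf E[y]\rangle=\mathbf E[\langle\beta,y\rangle]$ for all $\beta$.

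The following definitions are those of BBS. Each also has a version *in hinge loss*, obtained by replacing "margin error" with "hinge loss".

**Definition 1 (Kernels)** *A kernel $K$ is an* **$(\epsilon,\gamma)$-good kernel** *if, for some $\beta$ with $\|\beta\|\le1$, the function $\langle\beta,\phi(x)\rangle$ has margin error at most $\epsilon$ at margin $\gamma$.*

**Definition 2 (Reasonable Points)** *$K$ is an* **$(\epsilon,\gamma,\tau)$-good similarity function** *if there is a random indicator $R(x')$, with $\Pr[R(x')=1]\ge\tau$, such that*

$$g_R(x)=\mathbf E_{x'}[\ell(x')K(x,x')\mid R(x')=1]$$

*has margin error at most $\epsilon$ at margin $\gamma$.*

**Definition 3 (Weights)** *$K$ is a* **strongly $(\epsilon,\gamma,M)$-good similarity function** *if there is a weighting $w:X\to[0,M]$, with $\mathbf E[w]\le1$, such that*

$$g_w(x)=\mathbf E_{x'}[w(x')\ell(x')K(x,x')]$$

*has margin error at most $\epsilon$ at margin $\gamma$.*

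For a kernel we write

$$z=z(x)=\ell(x)\phi(x),\qquad L(\beta)=\mathbf E\big[[1-\langle\beta,z\rangle]_+\big].$$

Since $\|z\|\le1$, the function $L$ is 1-Lipschitz. A weighting $w$ makes the same predictions as the vector $\mathbf E[wz]$:

$$\ell(x)g_w(x)=\langle\mathbf E[wz],z(x)\rangle.\tag{2.1}$$

We also use the fact that scaling a vector $y$ down onto a ball about the origin does not increase its distance from any point $v$ of the ball. Indeed, the derivative of $\|\theta y-v\|^2$ in $\theta$ is $2(\theta\|y\|^2-\langle y,v\rangle)$, which is nonnegative when $\theta\|y\|\ge\|v\|$.

## 3 Good Kernels Are Good Similarity Functions

We start with the hinge loss. The statement is Theorem 20 of BBS.

**Theorem 4 (Main, Hinge Loss)** *Let $K$ be an $(\epsilon_0,\gamma)$-good kernel in hinge loss, and let $\epsilon_1>0$. Then $K$ is a strongly*

$$\left(\epsilon_0+\epsilon_1,\ \frac{\gamma^2}{1+\epsilon_0/(2\epsilon_1)},\ \frac1{2\epsilon_1+\epsilon_0}\right)\text{-good}$$

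*similarity function in hinge loss.*

**Proof:** By hypothesis there is a vector $v$ with $\|v\|\le1/\gamma$ and $L(v)\le\epsilon_0$. Put $C=1/(2\epsilon_1\gamma^2)$, fix an integer $T\ge C^2/\epsilon_1^2$, and let $\eta=C/T$.

Start from the weighting $a_0=0$. Given $a_t$, let $\beta_t=\mathbf E[a_tz]$, let $u_t$ be the indicator of the set $\{x:\langle\beta_t,z(x)\rangle<1\}$, and set

$$a_{t+1}=\theta_t\,(a_t+\eta u_t),$$

where $\theta_t$ is the largest number in $(0,1]$ for which $\|\beta_{t+1}\|\le1/\gamma$.

*Every iterate has small weights.* For $t\le T$ we have $0\le a_t\le\eta t\le C$, and so

$$\mathbf E[a_t]=\langle v,\beta_t\rangle+\mathbf E\big[a_t(1-\langle v,z\rangle)\big]\le\frac1{\gamma^2}+C\epsilon_0=:A.\tag{3.1}$$

*Some iterate has $L(\beta_t)\le\epsilon_0+\epsilon_1$.* Suppose this fails for all $t<T$. Then for each such $t$,

$$\langle\mathbf E[u_tz],v-\beta_t\rangle=L(\beta_t)-\mathbf E\big[u_t(1-\langle v,z\rangle)\big]\ge L(\beta_t)-L(v)\ge\epsilon_1 .$$

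Scaling by $\theta_t$ does not increase the distance to $v$, so

$$\|\beta_{t+1}-v\|^2\le\|\beta_t+\eta\,\mathbf E[u_tz]-v\|^2\le\|\beta_t-v\|^2-2\eta\epsilon_1+\eta^2.\tag{3.2}$$

Summing gives $\|\beta_T-v\|^2\le1/\gamma^2-2C\epsilon_1+C^2/T=C^2/T\le\epsilon_1^2$. As $L$ is 1-Lipschitz, $t=T$ has the required property.

Now take such an iterate and let $w=a_t/A$. Then $\mathbf E[w]\le1$ and $0\le w\le C/A=1/(2\epsilon_1+\epsilon_0)$. By (2.1), the hinge loss of $g_w$ at margin $1/A=\gamma^2/(1+\epsilon_0/(2\epsilon_1))$ equals $L(\beta_t)\le\epsilon_0+\epsilon_1$. ■

The version for margin violations follows by conditioning, as in Srebro (2007) and BBS. The next statement implies Theorem 21 of BBS, where the bound on the weights is $1/((1-\epsilon_0)\epsilon_1)$.

**Theorem 5 (Main, Margin Violations)** *Let $K$ be an $(\epsilon_0,\gamma)$-good kernel with $\epsilon_0<1$, and let $\epsilon_1>0$. Then $K$ is a strongly $(\epsilon_0+\epsilon_1,\gamma^2/2,1/\epsilon_1)$-good similarity function.*

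**Proof:** Let $G$ be the set on which the good separator has margin at least $\gamma$, and let $q=\Pr[G]\ge1-\epsilon_0$. Conditioned on $G$, the kernel is $(0,\gamma)$-good in hinge loss. Theorem 4, with accuracy $\epsilon_1/(2q)$, gives a weighting $w'\le q/\epsilon_1$ for the conditional distribution.

Put $w=w'/q$ on $G$ and $w=0$ elsewhere. Then $w\le1/\epsilon_1$ and $\mathbf E[w]\le1$, and $g_w$ is the predictor that $w'$ defines under the conditional distribution. Its conditional hinge loss at margin $\gamma^2$ is therefore at most $\epsilon_1/(2q)$. A point with $\ell(x)g_w(x)<\gamma^2/2$ has hinge loss above $1/2$, so such points have mass at most $\epsilon_1$ inside $G$. The mass outside $G$ is at most $\epsilon_0$. ■

Weights are turned into reasonable points by rejection sampling, again as in BBS.

**Corollary 6** *Let $(\epsilon,\gamma',M)$ be the parameters in the conclusion of Theorem 4 or 5, with $\epsilon<1$. Then, for the same type of loss, $K$ is an $(\epsilon,\gamma'/c,c/M)$-good similarity function for some $0<c\le1$.*

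**Proof:** Let $c=\mathbf E[w]$. It is positive, since the zero predictor has loss 1. Let $R(x')=1$ with probability $w(x')/M$. Then $\Pr[R(x')=1]=c/M$ and $g_R=g_w/c$. ■

In particular, a $(0,\gamma)$-good kernel is an $(\epsilon,\gamma^2/c,2\epsilon c)$-good similarity function in hinge loss. The margin stays at least $\gamma^2$ however small $\epsilon$ is.

**Note 1:** In place of (3.1), BBS assert that the optimal dual variables of the SVM $\min_\beta\frac12\|\beta\|^2+CL(\beta)$ sum to at most $1/\gamma^2+C\epsilon_0$. This can fail when $\epsilon_0>0$. Take two equally likely points on the line, with $z=1$ and $z=1/2$, and let $\gamma=1$, $\epsilon_0=1/4$ and $C=8$. The optimum is $\beta=2$, with dual variables $0$ and $4$, whereas the asserted bound is $3$. Their argument gives $1/\gamma^2+2C\epsilon_0$, so only a constant is affected. Theorem 4 shows that their statement is correct as printed.

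**Note 2:** The informal summary in BBS quotes the margin $\gamma^2$, while their theorem for margin violations has $\gamma^2/2$. The factor 2 can be removed if one allows compactness, in the form that a continuous convex function attains its minimum on a nonempty closed bounded convex subset of $L^2(P)$.

Take $G$ as in Theorem 5. We may assume $\Pr[G]\ge\epsilon_1$, since otherwise $\epsilon_0+\epsilon_1>1$. Among weightings $0\le w\le\mathbf 1_G/\epsilon_1$ with $\mathbf E[w]=1$, choose one for which $\mu=\mathbf E[wz]$ is shortest. The inner product with the good separator gives $\|\mu\|\ge\gamma$. Suppose $B=\{x\in G:\langle\mu,z(x)\rangle<\gamma^2\}$ had mass at least $\epsilon_1$. Then $w'=\mathbf 1_B/\Pr[B]$ would be an allowed weighting with $\langle\mu,\mathbf E[w'z]\rangle<\|\mu\|^2$, and moving $w$ slightly toward $w'$ would shorten $\mu$. Hence $K$ is strongly $(\epsilon_0+\epsilon_1,\gamma^2,1/\epsilon_1)$-good. This argument uses the soft convex hulls of Crisp and Burges (1999).

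We close the section with the origins of the proof of Theorem 4. The idea of obtaining weights from Perceptron updates is due to Balcan and Blum (2006). They ran the algorithm on a random sample and obtained weaker parameters, for a definition with no separate constraint on $\mathbf E[w]$. Srebro (2007) obtained tight bounds for that definition through SVM duality, and both BBS and Kar and Jain (2012) adapted his method.

The iteration itself is projected subgradient descent on the hinge loss, and (3.2) is its standard analysis, in the tradition of Novikoff (1962); see Zinkevich (2003). Updating on the average of the violating examples appears in Bylander (1994), and rescaling onto a ball appears in Pegasos (Shalev-Shwartz et al., 2007). What we add is the observation (3.1) that this rescaling controls the expected weight, so that the standard analysis yields the whole theorem with its exact constants.

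## 4 Learning from Random Landmarks

We next prove Theorems 8 and 11 of BBS. The construction is theirs. We shorten the analysis by averaging over the number of reasonable landmarks, which removes the need for a separate tail bound on that number.

We use the following bounds of Hoeffding (1963). If $\Delta$ is the expectation minus the average of $N$ i.i.d. variables in $[-1,1]$, then for $\lambda,r>0$,

$$\mathbf E[e^{\lambda\Delta}]\le e^{\lambda^2/(2N)}\qquad\text{and}\qquad\Pr[\Delta>r]\le e^{-Nr^2/2}.$$

**Theorem 7** *Let $0<\delta<1$ and $\epsilon_1>0$, and draw landmarks $x'_1,\dots,x'_d$ independently from $P$. In each case below, with probability at least $1-\delta$ there is a predictor $h(x)=\sum_i\alpha_iK(x,x'_i)$ with $\|\alpha\|_1=1$ and the stated property.*

1. *If $K$ is $(\epsilon,\gamma,\tau)$-good and $d\ge\frac2\tau\big(1+\frac8{\gamma^2}\big)\ln\frac2\delta$, then $h$ has margin error at most $\epsilon+\delta$ at margin $\gamma/2$.*
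2. *If $K$ is $(\epsilon,\gamma,\tau)$-good in hinge loss and $d\ge\frac2\tau\big(1+\frac{16}{\epsilon_1^2\gamma^2}\big)\ln\frac2\delta$, then $h$ has hinge loss at most $\epsilon+\epsilon_1$ at margin $\gamma$.*

**Proof:** Let $N=\sum_iR(x'_i)$ and $\alpha_i=\ell(x'_i)R(x'_i)/N$. If $N=0$, take any $\alpha$ of unit norm; the conditional probability bounds below are then trivial. Since $N$ is binomial, for every $s>0$,

$$\mathbf E[e^{-sN}]\le\exp\big(-d\tau(1-e^{-s})\big)\le\exp\Big(-\frac{d\tau}{1+1/s}\Big).\tag{4.1}$$

For fixed $x$ and given $N\ge1$, Hoeffding's bounds apply to $\Delta(x)=\ell(x)(g_R(x)-h(x))$.

In case 1, $\Pr[\Delta(x)>\gamma/2]\le\mathbf E[e^{-N\gamma^2/8}]\le\delta^2/4$ for each $x$, by (4.1). By Markov's inequality, with probability at least $1-\delta/4$ the points with $\Delta(x)>\gamma/2$ have mass at most $\delta$. At every other point, margin $\gamma$ for $g_R$ gives margin $\gamma/2$ for $h$.

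In case 2, the hinge loss of $h$ exceeds that of $g_R$ by at most $Y/\gamma$, where $Y=\mathbf E_x[[\Delta(x)]_+]$. Jensen's inequality gives $e^{\lambda Y}\le1+\mathbf E_x[e^{\lambda\Delta(x)}]$, so $\mathbf E[e^{\lambda Y}\mid N]\le2e^{\lambda^2/(2N)}$. Taking $r=\epsilon_1\gamma$ and $\lambda=Nr$ yields $\Pr[Y>r\mid N]\le2e^{-Nr^2/2}$. By (4.1), $\Pr[Y>r]\le\delta^2/2$. ■

## 5 Separating Similarity Functions from Kernels

Fix a distribution over $X$ and functions $f_1,\dots,f_n:X\to\{-1,1\}$. The positive half of the separation is the following construction of BBS (Theorem 14).

**Theorem 8** *If no point has mass above $1/n$, then a single similarity function is $(0,1,\frac1{2n})$-good for all the $f_i$.*

**Proof:** Make each point of mass at least $\frac1{2n}$ a region. Cut the rest greedily into regions of mass in $[\frac1{2n},\frac1n]$ until less than $\frac1{2n}$ remains. Every region has mass at most $\frac1n$, so there are at least $n$ of them. Let $K(x,x')=f_i(x)f_i(x')$ when $x'$ lies in the $i$th region, for $i\le n$, and let $K(x,x')=0$ otherwise. For target $f_i$, take $R$ to be the indicator of the $i$th region. Then $g_R=f_i$. ■

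BBS prove the negative half using random halfspaces. A direct second-moment argument is known to suffice. It is the method behind the margin bound of Forster (2002), and Malach and Shalev-Shwartz (2020) give a version for convex losses. The form below also covers correlated functions.

**Theorem 9** *Suppose $|\mathbf E[f_if_j]|\le\rho$ for all $i\ne j$. If one kernel is $(\epsilon,\gamma)$-good in hinge loss for all the $f_i$, then $(1-\epsilon)\gamma\le\sqrt{1/n+\rho}$.*

**Proof:** Let $\beta_i$ be the good separator for $f_i$. Since $[s]_+\ge s$, we have $\mathbf E[f_i\langle\beta_i,\phi\rangle]\ge(1-\epsilon)\gamma$. Sum over $i$, apply Cauchy–Schwarz, and expand the square:

$$n(1-\epsilon)\gamma\le\mathbf E\Big\langle\sum_if_i\beta_i,\phi\Big\rangle\le\Big(\sum_{i,j}\mathbf E[f_if_j]\langle\beta_i,\beta_j\rangle\Big)^{1/2}\le\sqrt{n+n^2\rho}.\qquad■$$

At $\epsilon=1/2$ this gives $\gamma\le2/\sqrt n$ for $\rho=0$, and $\gamma\le2\sqrt2/\sqrt n$ for $\rho=1/n^3$. These imply Theorems 15 and 16 of BBS, which rule out the margins $8/\sqrt n$ and $16/\sqrt n$ respectively.

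## 6 Conclusions

The kernel-to-similarity theorem follows, with its original constants and for every distribution, from finitely many Perceptron steps. The sum of the step sizes bounds each weight, the norm of the predictor bounds the expected weight, and the distance to the good separator bounds the loss. It would be interesting to know whether an analogue of (3.1) gives useful bounds on the expected weight in the regression and ranking models of Kar and Jain (2012).
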